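# Keep or Drop, Pay the Same: A Simple Proof that Threshold Sampling Minimizes the Volume–Variance Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*— Objects of nonnegative size are sampled independently, and the sampled sizes are rescaled to give unbiased estimates. Duffield, Lund and Thorup proved that, for $z>0$, the variance of the estimated total plus $z^2$ times the expected number of samples is minimized exactly when each size $x$ is sampled with probability $\min\{1,x/z\}$. This paper proves their theorem, including uniqueness, without a variance formula and without minimizing a function of the sampling probability. If error is measured from $\max\{x,z\}$ instead of $x$, the cost changes by a constant. An object then costs at least $z^2$ whether it is kept or dropped, and threshold sampling always pays exactly $z^2$. The change of center comes from earlier work on unbiased low-rank approximation; here it is the only tool needed.**

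***Index Terms*— Estimation, Sampling, Threshold Sampling, Variance Reduction**

## I. Introduction

Consider objects $i=1,\dots,n$ with sizes $x_i\ge0$, of which only a random selection can be kept. Each object is kept independently, with a probability $p(x_i)$ determined by its size. From the selection we form an unbiased estimate $\widehat X$ of the total size. If $\widehat N$ objects are kept and each is charged a price $z^2$, where $z>0$, the overall cost is

$$C_z(p)=\mathsf{Var}\,\widehat X+z^2\,\mathsf E\widehat N. \tag{1}$$

Which $p$ makes this cost least? The main theorem of Duffield, Lund and Thorup [6, Theorem 1] says that the unique answer is *threshold sampling*,

$$p_z(x)=\min\{1,x/z\}. \tag{2}$$

### A. Motivation

In [6] the objects are flow records and the sizes are byte counts. The theorem justifies sampling these records before one knows which classes of traffic will be of interest.

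Its published proof is short, but rests on a calculation. One expresses the variance in terms of $p$, checks that the resulting function is strictly convex, locates its unconstrained minimum, and then imposes $p\le1$. We look for an argument that needs none of these steps.

### B. Contribution

*1) The argument:* We recenter the squared error of object $i$ at $t_i=\max\{x_i,z\}$. Keeping the object costs the price $z^2$ plus a square. Dropping it costs $t_i^2\ge z^2$. Threshold sampling meets the bound $z^2$ in every outcome, so no scheme can do better on average.

The recentering is due to Benzing et al. [3], and we use it in the form given by Barnes, Cameron and Howard [2]. They treat a fixed rank budget and finish with the Eckart–Young–Mirsky theorem. Our contribution is to observe that for the cost (1) this last step reduces to inspecting two outcomes, and that the same inspection gives uniqueness.

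*2) Outline:* Sections II-A and II-B contain the statement and the complete proof. Sections II-C and II-D apply the same argument to classes of objects, and to vector sizes and general unbiased estimates. Section III compares it with earlier proofs, and Section IV concludes.

## II. Sampling Theory

### A. Sampling and unbiased estimates

A *sampling function* is a map $p:[0,\infty)\to[0,1]$. Let $w_1,\dots,w_n$ be independent indicators with $\mathsf Ew_i=p(x_i)$. Object $i$ is kept if $w_i=1$ and dropped otherwise. Its estimate $\widehat x_i$ is $x_i/p(x_i)$ if it is kept and $0$ if it is dropped [10]. Thus $\mathsf E\widehat x_i=x_i$. Put

$$\widehat X=\sum_i\widehat x_i,\qquad \widehat N=\sum_i w_i.$$

If $p(x_i)=0<x_i$ for some $i$, unbiased estimation is impossible. We then set $C_z(p)=\infty$, in agreement with the cost formula of [6], and need not consider such $p$ further.

### B. Optimal control of volume and variance

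*Theorem 1 ([6]):* Let $z>0$. For all sizes $x_1,\dots,x_n\ge0$ and every sampling function $p$,

$$C_z(p_z)\le C_z(p),$$

with equality if and only if $p(x_i)=p_z(x_i)$ for every $i$.

*Proof:* Put $t_i=\max\{x_i,z\}$, so that $p_z(x_i)=x_i/t_i$, and let

$$L_i=(\widehat x_i-t_i)^2+z^2w_i.$$

The $\widehat x_i$ are independent, and $\mathsf E(\widehat x_i-t_i)^2=\mathsf{Var}\,\widehat x_i+(t_i-x_i)^2$ by unbiasedness. Hence $\sum_i\mathsf EL_i$ differs from $C_z(p)$ by $\sum_i(t_i-x_i)^2$, which does not depend on $p$. Now

$$L_i=\begin{cases}z^2+(\widehat x_i-t_i)^2&\text{if $i$ is kept},\\ t_i^2&\text{if $i$ is dropped},\end{cases} \tag{3}$$

so $L_i\ge z^2$. Threshold sampling has $L_i=z^2$ in both cases, since it reports $t_i$ for a kept object and drops only objects with $t_i=z$. It is therefore optimal.

Any optimal $p$ must likewise have $L_i=z^2$ almost surely. By (3), $\widehat x_i=t_iw_i$ almost surely, and taking means gives $p(x_i)=x_i/t_i$. ∎

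The cost depends on $p$ only through its values at the given sizes. So if $p$ differs from $p_z$ at any point, the inequality is strict for every collection containing that size. This is the sense in which equality forces $p=p_z$ in [6].

### C. Classes of objects

Suppose that each object carries a key. For a set $A$ of keys, let $\widehat X(A)$ and $\widehat N(A)$ be the sums of $\widehat x_i$ and $w_i$ over the objects with key in $A$. A subscript $z$ denotes threshold sampling. The following contains the conclusions of [6, Section II-D].

*Corollary 1:* Let $z>0$. Sample the objects independently with arbitrary probabilities $p_i$, positive whenever $x_i>0$, and estimate a kept size by $x_i/p_i$.

(i) For every set $A$ of keys,

$$\mathsf{Var}\,\widehat X_z(A)+z^2\mathsf E\widehat N_z(A)\le\mathsf{Var}\,\widehat X(A)+z^2\mathsf E\widehat N(A).$$

(ii) If $\mathsf E\widehat N\le\mathsf E\widehat N_z$, then for every partition $A_1,\dots,A_k$ of the keys,

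$$\sum_j\mathsf{Var}\,\widehat X_z(A_j)\le\sum_j\mathsf{Var}\,\widehat X(A_j).$$

*Proof:* The proof of Theorem 1 treats each object separately, so it holds with $p_i$ in place of $p(x_i)$. Applying it to the objects with key in $A$ gives (i). Summing (i) over the partition and using $\mathsf E\widehat N\le\mathsf E\widehat N_z$ gives (ii). ∎

### D. Vector sizes and general estimates

The lower bound did not use the form of a kept estimate, and independence served only to add variances. This allows a more general statement.

Let $x_i\in\mathbb R^m$, and write $x_i=|x_i|u_i$, where $|\cdot|$ is the Euclidean norm and $u_i$ is a unit vector. Put $t_i=\max\{|x_i|,z\}\,u_i$. An *unbiased scheme* is any joint distribution of indicators $w_i$ and square-integrable vectors $\widehat x_i$ such that $\mathsf E\widehat x_i=x_i$, and $\widehat x_i=0$ whenever $w_i=0$.

*Theorem 2:* For $z>0$, every unbiased scheme satisfies

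$$\sum_i\mathsf E|\widehat x_i-x_i|^2+z^2\mathsf E\widehat N\ \ge\ \sum_i\bigl(z^2-|t_i-x_i|^2\bigr). \tag{4}$$

Equality holds if and only if $\widehat x_i=t_iw_i$ almost surely for every $i$. In that case $\mathsf Ew_i=p_z(|x_i|)$.

*Proof:* Let $L_i=|\widehat x_i-t_i|^2+z^2w_i$. By unbiasedness, the left side of (4) minus the right side equals $\sum_i\mathsf E(L_i-z^2)$. As in (3),

$$L_i-z^2=w_i|\widehat x_i-t_i|^2+(1-w_i)\bigl(|t_i|^2-z^2\bigr)\ge0. \tag{5}$$

This proves (4), and shows that equality forces $\widehat x_i=t_iw_i$ almost surely.

Conversely, suppose $\widehat x_i=t_iw_i$. Taking means gives $\mathsf Ew_i=|x_i|/|t_i|=p_z(|x_i|)$, which is $1$ whenever $|t_i|>z$. Both terms in (5) therefore vanish almost surely. ∎

The multidimensional rules of [6, Section II-E] are special cases. Take independent sampling, nonnegative components $x_i(j)$ and positive scales $z(j)$. Apply Theorem 2 with threshold $1$, first to the scalars $\sum_jx_i(j)/z(j)$ and then to the vectors $(x_i(j)/z(j))_j$. The resulting optimal probabilities are

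$$\min\Bigl\{1,\sum_j\frac{x_i(j)}{z(j)}\Bigr\}\qquad\text{and}\qquad\min\Bigl\{1,\Bigl(\sum_j\frac{x_i(j)^2}{z(j)^2}\Bigr)^{1/2}\Bigr\}.$$

For dependent sampling, Theorem 2 concerns the sum of the individual variances, which need not equal $\mathsf{Var}\,\widehat X$. For example, take two objects of size $z/2$, keep one chosen uniformly, and report $z$. Each estimate has positive variance, but their total has none.

## III. Alternative Proofs and Related Work

*1) Minimizing over the probability:* The proof in [6] first derives $\mathsf{Var}\,\widehat x_i=x_i^2(1-q)/q$, where $q=p(x_i)$. It then minimizes $x_i^2(1-q)/q+z^2q$ over $(0,1]$ by strict convexity. The account in [7, Section 3.1] makes the same reduction. The arithmetic–geometric mean inequality can replace the calculus, but it still needs the variance formula. It is also not tight when $x_i>z$, so that range needs a second argument.

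*2) Fixed sample budgets:* The same probabilities are optimal when the number of samples is constrained instead of priced; see [4], [8]. Horváth and Richtárik [9, Lemma 6] solve the problem with a fixed sum of probabilities by the Karush–Kuhn–Tucker conditions. Barnes et al. [1] allow general estimates and additively separable losses. They first reduce to one nonzero value per coordinate and then apply those conditions. Their Section IV also discusses budgets that hold only in expectation. In view of these results, we claim no novelty for the optimality assertion in Theorem 2.

*3) Recentering:* The closest argument is the duality bound of Benzing et al. [3] for unbiased approximation of a matrix by random matrices of bounded rank, as presented in [2, Section 3]. There the small singular values of the target are raised to a common level, and the Eckart–Young–Mirsky theorem bounds the error of each realization. The optimal scheme meets that bound in every realization. Both the choice of center and the idea of equality in every outcome thus appear in that work.

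A rank budget ties the components together. That proof must therefore order them, identify the heavy ones, and construct a sample of fixed size. A price per sample separates the components, so these steps disappear and (3) replaces the matrix theorem.

The comparison in (3) is itself familiar from hard thresholding [5]: the least value of $(y-t)^2+z^2\mathbf 1\{y\ne0\}$ is $\min\{t^2,z^2\}$. We know of no earlier proof of Theorem 1 that combines it with recentering.

*4) Summary:* Table I lists what each argument requires. The proof in [6] already occupies few lines, so the saving is in what a reader must know and verify rather than in printed length.

| Argument | Preparation | Decisive step | Handling of $p\le1$ |
|---|---|---|---|
| [6] | variance as a function of $p$ | strict convexity and stationary point | truncate the minimizer |
| [1], [9] | explicit objective in the probabilities | Karush–Kuhn–Tucker conditions | inequality constraints |
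| [2], [3] | recentering and ordering | Eckart–Young–Mirsky theorem | identify heavy components |
| Section II-B | recentering | $t_i\ge z$, and squares are nonnegative | no separate step |

TABLE I. Ingredients of the proofs. The middle two rows concern the budgeted problems described above.

## IV. Conclusions

For independent unbiased sampling, the optimality and uniqueness of threshold sampling follow from the bias–variance identity and a comparison of two outcomes. Measured from $\max\{x,z\}$, an object costs at least $z^2$, and threshold sampling never pays more. The same comparison covers vector sizes, general unbiased estimates and dependent selection, provided that error is measured by the sum of the individual variances.
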